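# On The Reliability Of Detection With Partial Information: Optimal Hashing In The Gaussian And Finite-Alphabet Setups

Claude

*Autonomous unpublished manuscript*

**Abstract.** One of $L$ independent, identically distributed codewords of length $n$ is sent over a noisy channel. The receiver knows only a $K$-valued hash of each codeword, the same hash being applied to each codeword separately. We study the smallest average error probability over all hashes and all detectors.

For Gaussian codewords and additive Gaussian noise with arbitrary positive definite covariances, we find the logarithm of this probability up to an additive $O\big(\sqrt{\ln K}\,\ln(2n(1+\gamma_1))\big)$, uniformly in $L$, where $\gamma_1$ is the largest signal-to-noise eigenvalue. The formula is explicit. It is attained by linear dimensionality reduction followed by vector quantization with a reverse water-filling allocation.

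For memoryless sources and channels on finite alphabets, we determine the optimal error exponent at every message rate and every positive hash rate. It equals the random coding exponent of Merhav.

## I. Introduction

A receiver that must recognize one of several signals is often given only a short summary of each. Özyeşil, Mıhçak and Altuğ [1] call this "detection with partial information". They treat two Gaussian codewords in colored Gaussian noise, take the summary to be $m$ real-valued linear measurements, and find the measurements that minimize a Chernoff bound on the error probability.

In both applications behind [1], the summary is ultimately a finite string of bits:

- In robust signal hashing, an untrusted party searches for protected content using hash values. The length of a hash limits how much it discloses.
- A resource-limited receiver has a fixed amount of memory for each codeword.

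Neither application requires linearity, and both involve many codewords. The underlying question is therefore: *what is the smallest error probability permitted by any summary of a given length, and which summary attains it?*

The number of codewords that can be told apart with vanishing error is known. It was found in [2] for a fixed memoryless perturbation of the codebook, and by Tuncel [3] for optimal compression; see also [4], and [8] for an exponential strong converse. Less is known about the error probability below this limit. For finite alphabets, Dasarathy and Draper gave an achievable exponent [5] and a sphere-packing converse [6]. Merhav [7] improved the achievable exponent. For channels with positive transition probabilities, he also showed that it is exact for his ensemble of random quantizers under maximum likelihood decoding. This leaves open whether another hash does better. We know of no earlier converse that matches at all rates, and of no formula for the colored Gaussian model.

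This paper contributes the following.

- **The Gaussian setup.** Let $\gamma_1\ge\dots\ge\gamma_n$ be the eigenvalues of $\Sigma_e^{-1}\Sigma_x$, where $\Sigma_x$ and $\Sigma_e$ are the codeword and noise covariances. Choose $\theta$ so that $\frac12\sum_j\ln^+(\gamma_j/\theta)=\ln K$. Up to the remainder stated in the abstract, the minimum error probability $P^*$ satisfies
$$-\ln P^*\approx\max_{0\le\rho\le1}\Big\{\frac{\rho}{2}\sum_{j:\,\gamma_j>\theta}\ln\frac{1+\rho+\gamma_j}{1+\rho+\theta}-\rho\ln L\Big\}.$$
The bounds hold at every finite $n$, $K\ge2$ and $L\ge2$.
- **Structure of an optimal hash.** To this accuracy, it is optimal among all hashes to apply the transform of [1] with $m=\#\{j:\gamma_j>\theta\}$ and then to quantize.
- **Finite alphabets.** For memoryless sources and channels, no fixed-length hash exceeds Merhav's exponent at any rate. This determines the reliability function.

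Sec. II states the problem, and Sec. III bounds the error probability of a given hash. Secs. IV and V treat the Gaussian and finite-alphabet setups. Sec. VI evaluates the Gaussian formula, and Sec. VII concludes. The longer proofs are in the appendices.

## II. Notation and Problem Statement

### A. Notation

Logarithms are natural, $[x]^+=\max(x,0)$ and $\ln^+x=[\ln x]^+$. The letter $C$ denotes a universal constant that may change from line to line. The standard normal density on $\mathbb R^n$ is $\varphi$. We write $H$, $I$ and $D(\cdot\|\cdot)$ for entropy, mutual information and relative entropy, and use the standard estimates of the method of types [16]. On finite sets, densities are mass functions and integrals are sums. Symbols introduced in an appendix are local to it.

### B. Problem Statement

Let $K,L\ge2$. The codewords $X^{(1)},\dots,X^{(L)}$ are independent with a common density $p$. A *hash* is a transition kernel $f(z|x)$ with at most $K$ output values; deterministic maps are a special case. It is applied independently to each codeword and gives $Z^{(1)},\dots,Z^{(L)}$.

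A uniformly chosen codeword is sent through the channel. The detector observes the output $Y$ and all $L$ hash values, and estimates the index of the codeword. Let $P_e(f)$ be the error probability of the MAP detector, averaged over all randomness, and put
$$P^*(K,L)=\inf_f P_e(f).$$
We write $(X,Z,Y)$ for the transmitted codeword, its hash value and the output. The corresponding laws are $P_Z$ and $P_{ZY}$, and $p(y|z)$ is the conditional density of the output.

In the *Gaussian setup*, $X\sim\mathcal N(0,\Sigma_x)$ and $Y=X+e$, where $e\sim\mathcal N(0,\Sigma_e)$ is independent of the codewords. Both $n\times n$ covariances are positive definite.

In the *finite-alphabet setup*, $X$ has $n$ i.i.d. letters with law $P$ on $\mathcal X$. The channel is memoryless, with transition matrix $W$ from $\mathcal X$ to $\mathcal Y$. We discard letters with $P(x)=0$. Zero entries in $W$ are allowed.

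**Remark 2.1.** Our lower bounds also cover a hash selected by a random key that is independent of the codewords, since one may condition on the key. As in [1] and [7], all codewords use the same hash. Joint compression of the whole codebook is a different problem.

## III. Error Bounds For A Given Hash

The MAP detector maximizes $p(y|Z^{(i)})$ over $i$. Hence
$$P_e(f)=\frac1L\int\mathbb E\Big[\sum_i p(y|Z^{(i)})-\max_i p(y|Z^{(i)})\Big]dy. \tag{3.1}$$
For a general hash, $p(y|z)$ has no tractable form. The next result avoids it. It asks only for one measure that is dominated both by the true law and by a law under which hash and output are independent.

**Proposition 3.1.** *Let $q$ be a probability density on the output space, and let $\nu$ be a measure on pairs $(z,y)$ with total mass at least $\delta\in(0,1]$. If $\nu\le e^{D}P_{ZY}$ and $\nu\le e^{J}(P_Z\times q)$ for real numbers $D$ and $J$, then*
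$$P_e(f)\ge\frac{\delta^2}{6}\exp\big(-D-[J-\ln L]^+\big).$$

*Proof:* See Appendix I. ∎

To construct $\nu$ we will change the law of the codeword. The effect on the hash value is controlled as follows.

**Lemma 3.1.** *Draw $X$ from a density $\tilde p\ll p$ and $Z$ from $f(\cdot|X)$, and let $\tilde P_Z$ be the law of $Z$. Each of the following events has probability at least $9/10$:*
$$K\tilde P_Z(Z)\ge\frac1{10},\qquad \frac{\tilde P_Z(Z)}{P_Z(Z)}\le10\,\frac{\tilde p(X)}{p(X)}. \tag{3.2}$$

*Proof:* Both $1/(K\tilde P_Z(Z))$ and $\tilde P_Z(Z)p(X)/(P_Z(Z)\tilde p(X))$ have mean at most one. Apply Markov's inequality. ∎

**Proposition 3.2.** *Suppose $v(z,y)>0$ and $\sum_zP_Z(z)/v(z,y)\le A$ for every $y$. Then, for $0\le\rho\le1$,*
$$P_e(f)\le\mathbb E\min\{1,LA\,v(Z,Y)\}\le L^\rho\,\mathbb E\big[(A\,v(Z,Y))^\rho\big].$$

*Proof:* Decide for the index that minimizes $v(Z^{(i)},Y)$. By Markov's inequality applied to $1/v$, a given wrong index ties or wins with conditional probability at most $A\,v(Z,Y)$. Apply the union bound. ∎

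**Remark 3.1.** Our hash values will be pairs $z=(a,i)$, with a class $a$ and an index $1\le i\le N_a$, such that $P_Z(a,i)\le w_a$. For each $y$ we rank the indices within each class from $1$ to $N_a$. Proposition 3.2 then applies with
$$v(z,y)=w_a\operatorname{rank}(z,y),\qquad A=\sum_a(1+\ln N_a). \tag{3.3}$$
This is a variant of the decoding metric of [7].

## IV. Optimal Hashes In The Gaussian Setup

Choose an invertible matrix $\mathbf B$ such that
$$\mathbf B\Sigma_e\mathbf B^T=\mathbf I_n,\qquad \mathbf B\Sigma_x\mathbf B^T=\operatorname{diag}(\gamma_1,\dots,\gamma_n),\qquad\gamma_1\ge\dots\ge\gamma_n>0.$$
Let $\mathbf T_m$ consist of the first $m$ rows of $\mathbf B$. For $m<n$ this is one of the optimal transforms of [1], and the bound obtained there for $L=2$ is
$$P_e\le\tfrac12\prod_{j\le m}(1+\gamma_j/2)^{-1/2}. \tag{4.1}$$

**Definition 4.1.** The *water level* is the unique $\theta\in(0,\gamma_1)$ with $\frac12\sum_j\ln^+(\gamma_j/\theta)=\ln K$. Put
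$$E_0(\rho)=\frac\rho2\sum_{j=1}^n\ln^+\frac{1+\rho+\gamma_j}{1+\rho+\theta},\qquad E=\max_{0\le\rho\le1}\{E_0(\rho)-\rho\ln L\}, \tag{4.2}$$
and $\Lambda=\ln(2n(1+\gamma_1))$.

**Proposition 4.1.** *Every hash with at most $K$ values satisfies*
$$P_e(f)\ge\exp\big(-E-C(\sqrt{\ln K}+\ln n)\big).$$

*Proof:* See Appendix II. ∎

The proof transports the posterior law of the codeword, given its hash value, to a Gaussian law. The transport map is then used to construct noise that confuses the detector. The combination of monotone transport, a rotation of two Gaussian vectors and the arithmetic-geometric mean inequality comes from Barthe's proof of the sharp Young inequalities [11] and Rioul's proof of the entropy power inequality [12]. Here we apply it sample by sample to a one-parameter family of channels, so that it bounds the error probability itself.

**Proposition 4.2.** *Let $m=\#\{j:\gamma_j>\theta\}$. There is a deterministic hash with at most $K$ values, depending on $x$ only through $\mathbf T_mx$, such that*
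$$P_e(f)\le\exp\big(-E+C\Lambda\sqrt{\ln K}\big).$$

*Proof:* See Appendix III. ∎

**Theorem 4.1.** *There is a universal constant $C$ such that, for all $n\ge1$, all positive definite $\Sigma_x,\Sigma_e$ and all $K,L\ge2$,*
$$\big|\ln P^*(K,L)+E\big|\le C\sqrt{\ln K}\,\ln\big(2n(1+\gamma_1)\big).$$

*Proof:* Combine Propositions 4.1 and 4.2, using $\Lambda\ge\ln(2n)$ and $\ln K\ge\ln2$. ∎

**Corollary 4.1.** *Let $n\to\infty$ with $\frac1n\ln K\to S\in(0,\infty)$ and $\frac1n\ln L\to R\in[0,\infty)$. Suppose that $\gamma_1$ stays bounded and that the empirical distribution of the $\gamma_j$ converges weakly to a law $\mu$ not concentrated at zero. Then*
$$\lim_{n\to\infty}-\frac1n\ln P^*(K,L)=\max_{0\le\rho\le1}\Big\{\frac\rho2\int\ln^+\frac{1+\rho+\gamma}{1+\rho+\theta}\,d\mu(\gamma)-\rho R\Big\},$$
*where $\theta$ solves $\frac12\int\ln^+(\gamma/\theta)\,d\mu(\gamma)=S$. If all $\gamma_j$ equal $\gamma$, the limit is*
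$$\max_{0\le\rho\le1}\Big\{\frac\rho2\ln\frac{1+\rho+\gamma}{1+\rho+\gamma e^{-2S}}-\rho R\Big\}. \tag{4.3}$$

*Proof:* The integral defining $\theta$ is continuous in $\theta$, and strictly decreasing where it is positive. Hence the water levels converge to $\theta$, and $E_0(\rho)/n$ converges uniformly on $[0,1]$. The remainder in Theorem 4.1 is $O(\sqrt n\ln n)$. ∎

**Remark 4.1.** Gallager's function [10] for an i.i.d. Gaussian codebook at signal-to-noise ratio $\gamma$ is $\frac\rho2\ln(1+\frac{\gamma}{1+\rho})$. Each nonzero term in (4.2) is this function at $\gamma_j$ minus the same function at $\theta$. The exponent in Corollary 4.1 is positive exactly when $R<\frac12\int\ln^+\frac{1+\gamma}{1+\theta}\,d\mu$, which is the Gaussian information bottleneck value [9]. The water level does not depend on $L$, so one allocation of hash bits is optimal at all message rates.

**Remark 4.2.** The function $E_0$ is nondecreasing; see (II.2). For $L=2$, the case of [1], Theorem 4.1 therefore gives
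$$P^*(K,2)=e^{O(\Lambda\sqrt{\ln K})}\prod_{j\le m}\Big(\frac{1+\theta/2}{1+\gamma_j/2}\Big)^{1/2}. \tag{4.4}$$
Compared with (4.1), finite precision costs a factor $(1+\theta/2)^{1/2}$ for each retained direction.

## V. Optimal Hashes For Finite Alphabets

Let $Q_{UX}$ be a law on $\mathcal U\times\mathcal X$, where $\mathcal U$ is finite. Define
$$\Psi_R(Q_{UX})=\min_{V}\Big\{D(Q_X\|P)+D(V\|W|Q_{UX})+\big[I(U;Y)+D(Q_X\|P)-R\big]^+\Big\}.$$
Here $V(y|u,x)$ ranges over channels with $V(\cdot|u,x)\ll W(\cdot|x)$, and $I(U;Y)$ is computed under $Q_{UX}V$. These channels form a compact set, so $\Psi_R$ is continuous for fixed $\mathcal U$.

**Theorem 5.1.** *In the finite-alphabet setup, let $K,L\ge2$ satisfy $\frac1n\ln K\to S\in(0,\infty)$ and $\frac1n\ln L\to R\in[0,\infty)$. Then*
$$\lim_{n\to\infty}-\frac1n\ln P^*(K,L)=\inf_{Q_X}\ \sup_{Q_{U|X}:\ I(U;X)\le S}\Psi_R(Q_{UX}), \tag{5.1}$$
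*where the supremum is over all finite $\mathcal U$. For every integer $N\ge1$, the restriction $|\mathcal U|\le(N+1)^{|\mathcal X|}$ lowers the right side by at most $|\mathcal X|/N$.*

*Proof:* See Appendix IV. ∎

**Remark 5.1.** The right side of (5.1) is Merhav's exponent [7, eq. (11)], with $I(U;X)\le S$ imposed on every source type. His expression takes the maximum of our last term and $[I(U;Y)-I(U;X)]^+$. This does not change the minimum, because a channel $V$ with $I(U;Y)>I(U;X)$ is never better than $V=W$. The direct part is thus due to [7], and we prove it only for completeness. The converse is the new part.

**Remark 5.2.** The converse uses an auxiliary channel that depends on the hash value and the past codeword letters, and then sums over the letters backwards. Wu and Watanabe [14] use this device for the Stein exponent in distributed hypothesis testing. Related coupling arguments appear in [13].

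## VI. Numerical Results

The values below are evaluations of the formulas, for $L=2$ and $\gamma_1=\dots=\gamma_n=\gamma$.

*Exponent vs. hash rate:* A natural substitute for a hash of rate $S$ is the codeword plus independent Gaussian noise, scaled to disclose $S$ nats per coordinate. This is the test channel that solves the information bottleneck problem. With $\theta=\gamma e^{-2S}$, the detector then faces a Gaussian codebook of variance $\gamma-\theta$ in noise of variance $1+\theta$. Its Chernoff exponent is $\frac12\ln\frac{2+\gamma+\theta}{2+2\theta}$, which is strictly below the optimum $\frac12\ln\frac{2+\gamma}{2+\theta}$ for $0<S<\infty$. For $\gamma=10$ the exponents, in nats per coordinate, are:

| Hash bits per coordinate | 0.25 | 0.5 | 1 | 2 | $\infty$ |
|---|---|---|---|---|---|
| Optimal hash | 0.140 | 0.269 | 0.490 | 0.760 | 0.896 |
| Gaussian test channel | 0.083 | 0.174 | 0.364 | 0.679 | 0.896 |

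*Short hashes of long signals:* Fix $\gamma$ and let $(\ln n)^2\ll\ln K\ll n$. Then (4.4) becomes
$$P^*(K,2)=K^{-\gamma/(2+\gamma)+o(1)}.$$
In this regime the exponent of (4.1) is matched with $\frac{2+\gamma}{2\gamma}\log_2(1+\gamma/2)$ hash bits per real-valued linear measurement. At $\gamma=1$ this is $0.88$ bits.

## VII. Conclusions

We have determined the best error exponent for detection from a fixed-length hash of each random codeword, in the colored Gaussian setup and for all finite-alphabet memoryless systems. In the Gaussian setup, the transform of [1] remains an optimal first stage when arbitrary hashes and any number of codewords are allowed. The hash length determines how many of its directions should be kept.

Our hashes are obtained by random selection and are not claimed to be computationally efficient. The exact order of the remainder in Theorem 4.1 is left open, as are the problems with codeword-dependent hashes and with joint compression.

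## Appendix I: Proof of Proposition 3.1

Put $g(v)=v-\frac1L\big(1-(1-v)^L\big)$ on $[0,1]$. If $M$ is binomial with parameters $L$ and $v$, then $\mathbb E[M-1]^+=Lg(v)$. The function $g$ is increasing and convex. Its derivative $1-(1-v)^{L-1}$ is concave, vanishes at zero, and is at least $1-e^{-Lv/2}\ge\frac13\min\{1,Lv\}$. Hence
$$g(v)\ge\tfrac12vg'(v)\ge\tfrac16v\min\{1,Lv\}. \tag{I.1}$$

For $y$ with $q(y)>0$, put $\ell(y)=e^{J-D}q(y)$, $V_i=\min\{1,p(y|Z^{(i)})/\ell(y)\}$ and $v(y)=\mathbb EV_1$. We have
$$\sum_iV_i-\max_iV_i=\int_0^1\big[\#\{i:V_i>t\}-1\big]^+dt.$$
By Jensen's inequality, the mean of this quantity is at least $Lg(v(y))$. A sum minus its largest term is nondecreasing in each term. So (3.1) and a second use of Jensen's inequality give
$$P_e(f)\ge\int\ell(y)g(v(y))\,dy\ge e^{J-D}g\Big(\int q(y)v(y)\,dy\Big).$$
Finally,
$$\int q(y)v(y)\,dy=e^{-J}\sum_z\int\min\{e^JP_Z(z)q(y),\,e^DP_Z(z)p(y|z)\}\,dy\ge\delta e^{-J}.$$
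The claim follows from (I.1). ∎

## Appendix II: Proof of Proposition 4.1

**Step 1: Reductions.** After applying $\mathbf B$, the noise is standard normal and the $X_j\sim\mathcal N(0,\gamma_j)$ are independent.

Regard the hash as acting on the standardized coordinates $X_j/\sqrt{\gamma_j}$. Increasing $\gamma_j$ cannot increase $P_e(f)$, because the receiver can simulate the original channel by scaling and adding noise. Raising every $\gamma_j<\theta$ to $\theta$ changes neither $\theta$ nor $E_0$. We may therefore assume
$$\gamma_j\ge\theta\ \text{ for all }j,\qquad\prod_j(\gamma_j/\theta)=K^2. \tag{II.1}$$

Also, $|P_e(f)-P_e(f')|\le L\,\mathbb E\sum_z|f(z|X)-f'(z|X)|$. Convolve $f$ with a narrow Gaussian and mix it with a small multiple of the uniform kernel. This shows that it suffices to treat hashes for which each $f(z|\cdot)$ is smooth, has bounded derivatives and is bounded away from zero.

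**Step 2: A family of auxiliary channels.** Let $\rho$ attain the maximum in (4.2), and put $b=1+\theta$. For $s\in[0,1]$ define
$$\beta_s=1+\frac sb,\qquad\eta_s=\frac{\theta}{b+s},\qquad\omega_s=\Big(1-\frac1{\beta_s}\Big)\sqrt\theta,\qquad q_j=\frac{1+\rho+\gamma_j}{\beta_\rho},$$
$$\lambda_{js}=1+\frac s{q_j},\qquad c_{js}=\sqrt{\beta_s/\lambda_{js}},\qquad t_j=c_{j\rho}^{-2},\qquad\chi_{js}=t_jc_{js}^2 .$$
Then $q_j/b=\frac{1+\rho+\gamma_j}{1+\rho+\theta}\in[1,\gamma_j/\theta]$ and $1\le\lambda_{js}\le\beta_s\le2$. Direct computation gives
$$1-t_j=\frac{\rho}{b+\rho}\Big(1-\frac b{q_j}\Big),\quad 2E_0(\rho)=\rho\sum_j\ln\frac{q_j}b,\quad 2E_0'(\rho)=\sum_j\Big[\ln\frac{q_j}b-(1-t_j)\Big]. \tag{II.2}$$
These identities hold for any $\rho\in[0,1]$. They show that $E_0'\ge0$, since $\ln x\ge1-1/x$.

Let $\tilde p$ be the density of $\mathcal N(0,\operatorname{diag}(\gamma_jt_j))$, and let $q$ be the density of $\mathcal N(0,\operatorname{diag}(q_j))$. Draw $X$ from $\tilde p$ and $Z$ from $f(\cdot|X)$. The variables $\bar X_j=X_j/\sqrt{\gamma_jt_j}$ are i.i.d. standard normal, and
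$$\ell:=\ln\frac{\tilde p(X)}{p(X)}=\frac12\sum_j\big[(t_j-1)\bar X_j^2-\ln t_j\big].$$

Given $Z=z$, the density of $X$ is $\mu_z=\tilde p\,f(z|\cdot)/\tilde P_Z(z)$. Let $T_z$ be the Knothe map [17] from $\varphi$ to $\mu_z$. The $j$-th coordinate of $T_z^{-1}(x)$ is the standard normal quantile of the conditional distribution function of $x_j$ given $x_1,\dots,x_{j-1}$ under $\mu_z$. By Step 1, $T_z$ is a smooth triangular bijection with positive diagonal derivatives, and
$$\prod_j\partial_jT_{z,j}(g)=\frac{\varphi(g)}{\mu_z(T_z(g))}. \tag{II.3}$$
Put $G=T_Z^{-1}(X)$. It is standard normal and independent of $Z$. Let $\xi$ be a standard normal vector independent of $(X,Z)$, and define the auxiliary output
$$Y_j^s=\frac{X_j}{\lambda_{js}}+c_{js}(\omega_sG_j+\xi_j).$$
All probabilities below refer to this experiment.

**Step 3: Two likelihood ratios.** Given $(X,Z)$, the coordinates of $Y^s$ are independent normal variables with variances $c_{js}^2$. The log-likelihood ratio of the law of $(X,Z,Y^s)$ to the true law, evaluated at the sample, is therefore
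$$D_s=\ell+\frac12\sum_j\big[(Y^s_j-X_j)^2-\xi_j^2-\ln c_{js}^2\big]. \tag{II.4}$$

For the comparison with $P_Z\times q$, rotate:
$$F=\frac{\sqrt\theta\,G+\xi}{\sqrt b},\qquad H=\frac{G-\sqrt\theta\,\xi}{\sqrt b}.$$
The vectors $F$ and $H$ are standard normal, and $Z,F,H$ are independent. Conversely, $G=(\sqrt\theta F+H)/\sqrt b$ and $\xi=(F-\sqrt\theta H)/\sqrt b$.

For fixed $Z$ and $H$, the map $F\mapsto Y^s$ is triangular. With $\tau_j=c_{js}\,\partial_jT_{Z,j}(G)/\sqrt\theta$, its diagonal derivatives are
$$\frac1{\sqrt b}\Big[\frac{\sqrt\theta\,\partial_jT_{Z,j}(G)}{\lambda_{js}}+c_{js}(\omega_s\sqrt\theta+1)\Big]=c_{js}\sqrt b\,(\eta_s\tau_j+1-\eta_s)\ \ge\ c_{js}\sqrt b\,\tau_j^{\eta_s}.$$
They are also at least $c_{js}\sqrt b(1-\eta_s)>0$, so the map is a bijection. From (II.1), (II.3) and $\mu_z\le\tilde p/\tilde P_Z(z)$,
$$\sum_j\ln\tau_j\ge\frac12\sum_j\big[\ln\chi_{js}+\bar X_j^2-G_j^2\big]+\ln\big(K\tilde P_Z(Z)\big).$$

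Let $\psi_s(z,y|h)$ be the conditional density of $(Z,Y^s)$ given $H=h$. At the sample it equals $\tilde P_Z(Z)\varphi(F)$ divided by the product of the diagonal derivatives. Hence, when both events in (3.2) hold,
$$\ln\frac{\psi_s(Z,Y^s|H)}{P_Z(Z)\,q(Y^s)}\le J_s+2\ln10\le J_s+5, \tag{II.5}$$
where
$$J_s=\ell+\frac12\sum_j\Big[\frac{(Y_j^s)^2}{q_j}-F_j^2+\ln\frac{q_j}b-\ln c_{js}^2-\eta_s\big(\ln\chi_{js}+\bar X_j^2-G_j^2\big)\Big].$$

**Step 4: Cancellation of the hash.** Both $D_s$ and $J_s$ contain products $X_jG_j$, whose law depends on the hash. These products cancel in $D_s+sJ_s$. Indeed, completing the square gives
$$(Y^s_j-X_j)^2+\frac{s(Y_j^s)^2}{q_j}=\beta_s(\omega_sG_j+\xi_j)^2+\frac{s}{q_j+s}X_j^2,$$
and comparing coefficients gives
$$\beta_s(\omega_sG_j+\xi_j)^2-\xi_j^2-sF_j^2+s\eta_sG_j^2=0.$$
Consequently
$$2(D_s+sJ_s)=\sum_j\Big[\alpha_j(s)\bar X_j^2-(1+s+s\eta_s)\ln\chi_{js}+s\ln\frac{q_j}b\Big], \tag{II.6}$$
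where
$$\alpha_j(s)=(1+s)(t_j-1)+\frac{s\gamma_jt_j}{q_j+s}-s\eta_s .$$

**Lemma II.1.** *For every $j$ and every $s\in[0,1]$,*
$$\alpha_j(s)-(1+s+s\eta_s)\ln\chi_{js}\le-(s-\rho)(1-t_j).$$
*Moreover, $\alpha_j(\rho)=0$ and $\sum_j\alpha_j'(s)^2\le8\ln K$.*

*Proof:* Drop the index $j$, and put $\varepsilon=s-\rho$ and $u_s=1+s\eta_s=(1+s)/\beta_s$. The function $u_s$ is increasing, lies in $[1,b]$, and satisfies $(b-u_s)(b+s)=b\theta$. The last identity gives $u_s-u_\rho=\varepsilon(b-u_\rho)/(b+s)$.

The definitions also give $(1+\rho+\gamma)t=q+\rho$ and $\gamma tq=(q-u_\rho)(q+\rho)$. Therefore
$$\begin{aligned}\alpha(s)+\varepsilon(1-t)&=q-u_s-\frac{(q-u_\rho)(q+\rho)}{q+s}\\&=\varepsilon\Big[\frac{q-u_\rho}{q+s}-\frac{b-u_\rho}{b+s}\Big]=\frac{\varepsilon(q-b)(s+u_\rho)}{(b+s)(q+s)}.\end{aligned} \tag{II.7}$$
Next, $\chi_s=\frac{(b+s)(q+\rho)}{(b+\rho)(q+s)}$, so
$$\ln\chi_s\ge1-\frac1{\chi_s}=\frac{\varepsilon(q-b)}{(b+s)(q+\rho)}.$$
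It follows that
$$\alpha(s)+\varepsilon(1-t)-(s+u_s)\ln\chi_s\le\frac{\varepsilon(q-b)}{b+s}\Big[\frac{s+u_\rho}{q+s}-\frac{s+u_s}{q+\rho}\Big].$$
The bracket is nonpositive for $s\ge\rho$ and nonnegative for $s\le\rho$. This proves the first claim.

By (II.2) and (II.7),
$$\alpha(s)=(s-\rho)\Big(1-\frac bq\Big)\Big[\frac{s+u_\rho}{b+s}\cdot\frac q{q+s}-\frac\rho{b+\rho}\Big].$$
The two factors of the product inside the bracket lie in $[0,1]$, and their derivatives lie in $[0,1]$ and $[-1,0]$, respectively. So the bracket and its derivative are bounded by one in absolute value, and $|\alpha'(s)|\le2(1-b/q)$. Finally, $(1-b/q)^2\le\ln(q/b)\le\ln(\gamma/\theta)$. Sum over $j$ and use (II.1). ∎

Let $M(s)=\sum_j\alpha_j(s)(\bar X_j^2-1)$. By the lemma, $M(\rho)=0$ and $\mathbb E[M'(s)^2]\le16\ln K$. Hence
$$\mathbb E\sup_s|M(s)|\le\int_0^1\mathbb E|M'(s)|\,ds\le4\sqrt{\ln K}.$$
Let $\Omega$ be the event on which both inequalities in (3.2) hold, together with
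$$\sup_s|M(s)|\le40\sqrt{\ln K},\qquad\|\bar X\|^2+\|G\|^2+\|\xi\|^2\le30n.$$
By Lemma 3.1 and Markov's inequality, $\Pr(\Omega)\ge3/5$. On $\Omega$, (II.2), (II.6) and Lemma II.1 give
$$D_s+sJ_s\le E_0(\rho)+(s-\rho)E_0'(\rho)+20\sqrt{\ln K}.$$
Optimality of $\rho$ implies $(s-\rho)(E_0'(\rho)-\ln L)\le0$. Thus, on $\Omega$,
$$D_s+s(J_s-\ln L)\le E+20\sqrt{\ln K}\qquad\text{for all }s\in[0,1]. \tag{II.8}$$

**Step 5: Choice of $s$.** We have $\gamma_jt_j\le2q_j$ and $q_j\ge1+\theta$. So $Y_j^s/\sqrt{q_j}$ is a linear combination of $\bar X_j,G_j,\xi_j$ whose coefficients, and their derivatives in $s$, are bounded by a universal constant. The same bounds hold for $\eta_s$, $\ln c_{js}$ and $\ln\chi_{js}$, and $t_j\in[\frac12,1]$. Hence, on $\Omega$,
$$|dJ_s/ds|\le Cn,\qquad J_s\le\ln K+Cn.$$
Fix a deterministic grid of at most $Cn$ points of $[0,1]$, including both ends, such that on $\Omega$ the value of $J_s$ changes by at most one between neighbors.

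For every sample in $\Omega$, some grid point satisfies
$$[J_s-\ln L]^+\le s(J_s-\ln L)+1.$$
Indeed, if $J_0\le\ln L$ take $s=0$, and if $J_1\ge\ln L$ take $s=1$. Otherwise $J_s-\ln L$ changes sign, and some grid point has $|J_s-\ln L|\le1$.

For this $s$ put $i=\lceil[J_s-\ln L]^+\rceil$. By (II.8),
$$J_s\le\ln L+i,\qquad D_s\le E+20\sqrt{\ln K}+2-i. \tag{II.9}$$
There are at most $Cn(n+\ln K)$ possible pairs $(s,i)$. So for one fixed pair, (II.9) holds on an event $\Omega'\subseteq\Omega$ of probability $\delta\ge1/(Cn(n+\ln K))$.

Put $\nu(B)=\Pr(\Omega'\cap\{(Z,Y^s)\in B\})$. By (II.4) and (II.9), $\nu\le e^DP_{ZY}$ with $D=E+20\sqrt{\ln K}+2-i$. Conditioning on $H$ and using (II.5) gives $\nu\le e^J(P_Z\times q)$ with $J=\ln L+i+5$. Proposition 3.1 now yields
$$P_e(f)\ge\tfrac16\delta^2\exp\big(-E-20\sqrt{\ln K}-7\big).$$
Since $\ln(1/\delta)\le C(\sqrt{\ln K}+\ln n)$, the proof is complete. ∎

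## Appendix III: Proof of Proposition 4.2

Let $\rho$ attain the maximum in (4.2). We first treat a block of coordinates with equal eigenvalues. Its hash describes length and direction separately, as in the schemes for similarity queries of [15]. Put $h(t)=\frac12(t^2-1)-\ln t\ge0$.

**Lemma III.1.** *Let $0\le\vartheta\le\gamma$, let $t,\sigma>0$, and let $y_1,y_2\in\mathbb R$. Put*
$$\mathcal D=h(t)+h(\sigma)+\tfrac12\big(y_1-t\sqrt{\gamma-\vartheta}\big)^2+\tfrac12\big(y_2-t\sqrt\vartheta\big)^2,\qquad\iota=\tfrac12\ln\frac{y_1^2+y_2^2+\sigma^2}{y_2^2+\sigma^2}.$$
*Then $\mathcal D+\rho\,(h(t)+\iota)\ge\frac\rho2\ln\frac{1+\rho+\gamma}{1+\rho+\vartheta}$.*

*Proof:* Define $\lambda,\zeta>0$ by
$$\lambda^2=\frac{1+\rho+\gamma}{y_1^2+y_2^2+\sigma^2},\qquad\zeta^2=\frac{1+\rho+\vartheta}{\lambda^2(y_2^2+\sigma^2)}.$$
Expanding the squares shows that the left side minus the right side equals
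$$(1+\rho)\,h(t/\zeta)+h(\zeta\sigma)+\frac12\Big(\lambda ty_1-\frac{\sqrt{\gamma-\vartheta}}{\lambda}\Big)^2+\frac12\Big(\zeta y_2-\frac{t\sqrt\vartheta}{\zeta}\Big)^2.$$
Every term is nonnegative. ∎

**Lemma III.2.** *Let $r,\theta_1>0$ and $\gamma=\theta_1e^{2r}$. Let $X\sim\mathcal N(0,\gamma\mathbf I_d)$, with standard normal noise, and put*
$$\mathcal E(r)=\frac\rho2\ln\frac{1+\rho+\theta_1e^{2r}}{1+\rho+\theta_1},\qquad\Delta=1+r+\ln d.$$
*There are a deterministic hash with at most $e^{dr+C\Delta}$ values, and a pair $(v,A)$ as in Proposition 3.2, such that*
$$\mathbb E\big[(A\,v(Z,Y))^\rho\big]\le e^{-d\,\mathcal E(r)+C\Delta}.$$

*Proof:* Note that $\mathcal E(r)\le\rho r$. If $d\le3$ or $(d-1)r<1$, a constant hash with $v=A=1$ suffices. Assume otherwise.

Let $\kappa(w)$ be the probability that a uniformly random line through the origin makes an angle of squared sine at most $w$ with a fixed vector. The squared sine has the $\mathrm{Beta}(\frac{d-1}2,\frac12)$ law. Its density is at least $\frac12w^{(d-3)/2}$, and it stochastically dominates $\mathrm{Beta}(\frac{d-1}2,1)$. Hence
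$$w^{(d-1)/2}/d\le\kappa(w)\le w^{(d-1)/2}.$$
Put $\kappa_0=\kappa(e^{-2r})$. Then $\kappa_0\le e^{-(d-1)r}<\frac12$.

*The hash.* Draw $N=\lceil(dr+1)/\kappa_0\rceil$ independent uniform lines. For $x$ with $\|x\|^2=d\gamma t^2$, the hash value is $(a,i)$, where
$$a=\min\{\lfloor d\,h(t)\rfloor,\lceil dr\rceil\}$$
and $i$ is the index of the first line whose squared sine with $x$ is at most $e^{-2r}$. If there is no such line, the hash outputs a failure symbol, which forms its own class with weight one. Averaged over the lines, failure has probability at most $e^{-dr}$.

The Chernoff bound for the chi-square law gives $\Pr(d\,h(t)\ge a)\le2e^{-a}$. The length and direction of $X$ are independent. So, for every choice of lines,
$$P_Z(a,i)\le w_a:=2e^{-a}\kappa_0 .$$
Rank the lines by increasing angle with $y$, and use (3.3). Since $N\le(dr+2)\,d\,e^{dr}$, the number of hash values is at most $e^{dr+C\Delta}$, and $A\le e^{C\Delta}$.

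*The rank.* Suppose there is no failure, let $U$ be the selected line, and put $\iota=-\ln\sin\angle(U,Y)$. Given $X,Y,U$ and the selected index, each other line has density at most $1/(1-\kappa_0)\le2$ relative to the uniform law. The conditional mean of the rank is therefore at most $1+2Ne^{-(d-1)\iota}$.

Now use $e^{-a}\le e^{1-dh(t)}+e^{-dr}$, the bound $N\kappa_0\le dr+2$, and the concavity and subadditivity of $x\mapsto x^\rho$. Averaging also over the lines,
$$\mathbb E[v^\rho]\le C(dr+2)\Big(e^{-\rho(d-1)r}+\mathbb E\big[e^{-\rho(dh(t)+(d-1)\iota)}\,\big|\,\text{no failure}\big]\Big). \tag{III.1}$$

*The remaining expectation.* Condition on $\vartheta=\gamma\sin^2\angle(U,X)$. It is at most $\theta_1$ and is independent of $t$. Choose orthonormal vectors $u_1\in U$ and $u_2$ such that
$$X=t\sqrt d\,\big(\sqrt{\gamma-\vartheta}\,u_1+\sqrt\vartheta\,u_2\big).$$
Let $\sqrt d\,y_1$ and $\sqrt d\,y_2$ be the components of $Y$ along $u_1$ and $u_2$, and let $\sqrt d\,\sigma$ be the length of the rest of $Y$. Then $\iota$ is as in Lemma III.1.

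The variables $dt^2$ and $d\sigma^2$ are chi-square with $d$ and $d-2$ degrees of freedom. The noise components along $u_1$ and $u_2$ are standard normal, and these four variables are independent. By Stirling's formula, the density of $(t,y_1,y_2,\sigma)$ is at most $Cd^2\,t^{-1}\sigma^{-3}e^{-d\mathcal D}$.

By Lemma III.1, together with $\vartheta\le\theta_1$ and $h,\iota\ge0$,
$$d\,\mathcal D+\rho\big(d\,h(t)+(d-1)\iota\big)\ge(d-3)\,\mathcal E(r)+3\mathcal D.$$
The integral of $t^{-1}\sigma^{-3}e^{-3\mathcal D}$ over the four variables is a finite universal constant. So the last expectation in (III.1) is at most $Cd^2e^{-(d-3)\mathcal E(r)}$. The required bound thus holds on average over the lines, and hence for some fixed choice of them. ∎

We now assemble the blocks. Write $k=\ln K$, $\theta_1=\max\{\theta,1/n\}$ and $r_j=\frac12\ln^+(\gamma_j/\theta_1)$. Then
$$r_j\le\Lambda,\qquad\sum_jr_j\le k,\qquad\sum_j\mathcal E(r_j)\ge E_0(\rho)-\tfrac12.$$
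The last inequality holds because replacing $\theta$ by $\theta_1$ costs at most $1/(2n)$ per coordinate. Also, $\mathcal E(0)=0$ and $0\le\mathcal E'\le1$.

For $0<\varepsilon\le\frac12$, round $(1-\varepsilon)r_j$ down to an element $\tilde r_j$ of $\{0\}\cup\{(1+\varepsilon)^l/n:l=0,1,\dots\}$. Then
$$(1-2\varepsilon)r_j-1/n\le\tilde r_j\le(1-\varepsilon)r_j .$$
Discard the coordinates of $\mathbf Bx$ with $\tilde r_j=0$, and group the others by the value of $\tilde r_j$. There are at most $C\Lambda/\varepsilon$ blocks.

By scaling and adding noise, the receiver lowers the signal-to-noise ratio of coordinate $j$ to $\theta_1e^{2\tilde r_j}$. Apply Lemma III.2 to each block, with the codeword coordinates scaled accordingly. Each block has $\Delta\le C\Lambda$. So the terms $C\Delta$ of that lemma sum to at most $C_1\Lambda^2/\varepsilon$, for a universal $C_1$.

Choose $\varepsilon=\Lambda\sqrt{C_1/k}$, so that this sum is at most $\varepsilon k$. If this $\varepsilon$ exceeds $\frac12$, then $E\le k\le2\sqrt{C_1}\,\Lambda\sqrt k$, and a constant hash proves the proposition.

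Otherwise, concatenate the block hashes. The result has at most $e^{(1-\varepsilon)k+\varepsilon k}=K$ values and depends only on $\mathbf T_mx$. The blocks are independent, so Proposition 3.2 applies to the product of their functions $v$ and the product of their constants $A$. It gives
$$\ln P_e(f)\le\rho\ln L-\sum_j\mathcal E(\tilde r_j)+\varepsilon k\le-E+3\varepsilon k+\tfrac32\le-E+C\Lambda\sqrt k.\qquad∎$$

## Appendix IV: Proof of Theorem 5.1

Let $\mathsf E$ be the right side of (5.1), and let $\mathsf E_N\le\mathsf E$ be its value under the restriction $|\mathcal U|\le(N+1)^{|\mathcal X|}$. We show that
$$\limsup_n-\tfrac1n\ln P^*\le\mathsf E_N+|\mathcal X|/N,\qquad\liminf_n-\tfrac1n\ln P^*\ge\mathsf E.$$
Both assertions of the theorem follow. Below, $\mathrm{poly}(n)$ denotes a polynomial factor that does not depend on the hash.

### A. Converse

Fix a sequence of hashes, an integer $N$ and a law $Q$ on $\mathcal X$. Pass to a subsequence along which $-\frac1n\ln P_e(f)$ tends to its upper limit. Draw $X$ from $Q^n$ and $Z$ from $f(\cdot|X)$, and write $\tilde P$ for this law. Define
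$$\pi_j(x)=\tilde P(X_j=x\mid Z,X_1,\dots,X_{j-1}),\qquad U_j=\big(\lceil N\pi_j(x)\rceil/N\big)_{x\in\mathcal X}.$$
The vector $U_j$ is a function of $(Z,X_1,\dots,X_{j-1})$ and takes at most $(N+1)^{|\mathcal X|}$ values. It dominates $\pi_j$, and its entries sum to at most $1+|\mathcal X|/N$.

*The rate constraint.* For any fixed channel $\Gamma(x|u)$, the ratio $\prod_j\Gamma(X_j|U_j)/\tilde P(X|Z)$ has mean at most one. This follows by summing over $x_n$, then over $x_{n-1}$, and so on. Let $\hat Q$ be the joint type of $(U_j,X_j)_{j\le n}$. Markov's inequality and a union bound over conditional types show that, with probability at least $9/10$,
$$e^{-nH_{\hat Q}(X|U)}\le\mathrm{poly}(n)\,\tilde P(X|Z). \tag{IV.1}$$

Let $\Omega$ be the event on which (IV.1) and (3.2) hold and $\hat Q_X$ is within $n^{-1/3}$ of $Q$. For large $n$ it has probability at least $1/2$. On $\Omega$,
$$\tilde P(X|Z)\le10K\,Q^n(X)\le10K\,e^{-nH_{\hat Q}(X)},$$
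so $I_{\hat Q}(U;X)\le S+o(1)$.

Some fixed joint type $\hat Q_n$ occurs together with $\Omega$ with probability at least $1/\mathrm{poly}(n)$. Along a further subsequence, $\hat Q_n$ converges to a law $Q_{UX}$ with $Q_X=Q$ and $I(U;X)\le S$.

*The auxiliary channel.* Let $V$ attain $\Psi_R(Q_{UX})$. By rounding, choose channels $V_n\ll W$ such that $\hat Q_nV_n$ is a joint type and converges to $Q_{UX}V$. Given $(X,Z)$, draw the $Y_j$ independently from $V_n(\cdot|U_j,X_j)$.

Let $\Omega'$ be the event that $\Omega$ holds and $(U_j,X_j,Y_j)_{j\le n}$ has type $\hat Q_nV_n$. Its probability is at least $1/\mathrm{poly}(n)$. Let $\nu(z,y)=\Pr(\Omega',Z=z,Y=y)$. Evaluating on $\Omega'$ the likelihood ratio of this experiment to the true one gives
$$\nu\le\exp\big(n[D(Q\|P)+D(V\|W|Q_{UX})+o(1)]\big)\,P_{ZY}. \tag{IV.2}$$

*Comparison with a product law.* Put $r(y|u)=\sum_xu(x)V_n(y|u,x)$. Fix $z$ and $y=(y_1,\dots,y_n)$. Both $\pi_j$ and $u_j$ depend only on $(z,x_1,\dots,x_{j-1})$, and $u_j\ge\pi_j$. Summing backwards over the sequences with $\tilde P(x|z)>0$, with $0/0=0$, gives
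$$\sum_{x}\prod_j\frac{\pi_j(x_j)V_n(y_j|u_j,x_j)}{r(y_j|u_j)}\le1. \tag{IV.3}$$
The product of the numerators is the conditional probability of $(x,y)$ given $z$.

Since $\sum_yr(y|u)\le1+|\mathcal X|/N$, Gibbs' inequality shows that on $\Omega'$
$$\prod_jr(y_j|u_j)\le\exp\big(-nH(Y|U)+n|\mathcal X|/N\big),$$
with entropies computed under $\hat Q_nV_n$. Together with (IV.3), this gives
$$\nu(z,y)\le\tilde P_Z(z)\exp\big(-nH(Y|U)+n|\mathcal X|/N\big).$$

Let $q$ be the $n$-fold product of the $Y$-marginal of $\hat Q_nV_n$. Whenever $\nu(z,y)>0$, we have $q(y)=e^{-nH(Y)}$, and (3.2) gives $\tilde P_Z(z)\le P_Z(z)e^{n(D(Q\|P)+o(1))}$. Hence
$$\nu\le\exp\big(n[I(U;Y)+D(Q\|P)+|\mathcal X|/N+o(1)]\big)\,(P_Z\times q). \tag{IV.4}$$

Proposition 3.1, with (IV.2) and (IV.4), bounds the upper limit of $-\frac1n\ln P_e(f)$ by $\Psi_R(Q_{UX})+|\mathcal X|/N$. Bound $\Psi_R(Q_{UX})$ by the supremum over admissible $Q_{U|X}$ with $|\mathcal U|\le(N+1)^{|\mathcal X|}$. Taking the infimum over $Q$ proves the converse.

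### B. Direct Part

Fix $\varepsilon>0$. For each $Q_X$ there is a test channel with $I(U;X)<S$ and $\Psi_R>\mathsf E-\varepsilon$. To make the rate inequality strict, mix a nearly optimal channel with a constant one, and use $S>0$ and continuity. The same channel works in a neighborhood of $Q_X$, so by compactness finitely many channels suffice.

Consequently there are a finite $\mathcal U$ and an $\varepsilon'>0$ with the following property. For large $n$, each source type $a$ is the marginal of a joint type $Q^a_{UX}$ with
$$I_a:=I(U;X)\le S-\varepsilon',\qquad\Psi_R(Q^a_{UX})\ge\mathsf E-2\varepsilon.$$

Let $\kappa_a$ be the probability that a uniform word of type $Q_U^a$ has joint type $Q^a_{UX}$ with a fixed word of type $a$. The same probability results if the roles of the two words are exchanged, and $\kappa_a=e^{-nI_a+O(\ln n)}$.

For each $a$, draw $N_a=\lceil n^2/\kappa_a\rceil$ independent uniform words of type $Q^a_U$. The hash of $x$ consists of its type $a$ and the index of the first word that has joint type $Q^a_{UX}$ with $x$. Failure is treated as in Lemma III.2 and has probability at most $e^{-n^2}$. For large $n$ the hash has at most $K$ values.

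Use (3.3) with $w_a=\kappa_ae^{-nD(a\|P)}$, ranking the words by decreasing empirical mutual information with $y$. Then $A\le\mathrm{poly}(n)$.

Let $\hat I$ be the empirical mutual information between $Y$ and the selected word. Given $X$, $Y$, the selected word and its index, the mean rank is at most $\mathrm{poly}(n)(1+N_ae^{-n\hat I})$. If $\kappa_a\le\frac12$, this holds because each other word has conditional density at most two relative to the uniform law. If $\kappa_a>\frac12$, it holds because $N_a\le2n^2+1$. The conditional mean of $v$ is therefore at most
$$\mathrm{poly}(n)\exp\big(-n[D(a\|P)+\min\{I_a,\hat I\}]\big).$$

The source type $a$ and the conditional output type $V$ occur with probability at most $\exp(-n[D(a\|P)+D(V\|W|Q^a_{UX})])$. By Proposition 3.2 and Jensen's inequality, the error probability averaged over the words has exponent at least
$$\min_{a,V}\Big\{D(a\|P)+D(V\|W|Q^a_{UX})+\big[\min\{I_a,I(U;Y)\}+D(a\|P)-R\big]^+\Big\}-o(1).$$

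The expression in braces is at least $\Psi_R(Q^a_{UX})$. This is immediate when $I(U;Y)\le I_a$. Otherwise, compare with $V=W$, for which the conditional divergence vanishes and $I(U;Y)\le I_a$ by data processing.

Some fixed choice of words thus attains exponent at least $\mathsf E-2\varepsilon-o(1)$. Letting $\varepsilon\to0$ completes the proof. ∎
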